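# LEARNING DAGS FROM FEW ROOT CAUSES: WHEN CAN THE ACYCLICITY CONSTRAINT BE DELETED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A directed acyclic graph (DAG) can be learned from data with few root causes by minimizing the $L^1$-norm of the residuals under an acyclicity constraint. We ask when this constraint can be deleted. For convex scores that split over the nodes, we show that it can be deleted exactly when the true DAG is the only local minimum of the constrained problem. We then determine when this happens. In the large-sample limit it never does with dense noise or a smooth loss, unless the graph is empty. With few root causes and the $L^1$ loss it does below a critical edge weight, which tends to 1 as root causes become rare. Regressing a node on all others then returns exactly its parents and their weights. For sparse DAGs with $d$ nodes, root cause probability $p\to0$ and weights up to $\alpha<1$, the false local minima disappear at a sharp threshold of $\log d/(pJ(\alpha))$ samples, with $J$ explicit.

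## 1 INTRODUCTION

Anonymous (n.d.) and Misiakos et al. (2023) study linear structural equation models (SEMs) whose inputs, the root causes, are sparse. They prove that the true DAG minimizes the number of root causes given exponentially many samples. Their algorithm MÖBIUS minimizes the $L^1$-norm instead, under the acyclicity constraint of Zheng et al. (2018). This constraint is its only nonconvex ingredient. Without it, one simply regresses each node on all others. For least squares, such regressions return the Markov blanket and no directions (Meinshausen & Bühlmann, 2006). We show that for few root causes they can return the DAG, and that this decides whether MÖBIUS has false local minima.

Little is known about such landscapes. Wei et al. (2020) characterize local minima through constraints on absent edges. They also observe that the gradient of the acyclicity function vanishes at every DAG. Deng et al. (2023) show that least squares has a false local minimum already on two nodes, and avoid it there by a homotopy. Rey et al. (2026) exclude false interior stationary points and false acyclic KKT points of an augmented Lagrangian. They assume nonnegative weights, equal noise variances and infinitely many samples, and do not exclude cyclic boundary points. Existing guarantees for $L^1$ scores with a determinant term concern global optimality (Hu & Huang, 2023; Misiakos & Püschel, 2025; Chaudhuri et al., 2026).

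The mechanism we use comes from dictionary learning. Spielman et al. (2012) show that $L^1$ minimization under one linear normalization selects the sparse source with the largest normalizing coefficient. Norm conditions similar to our Eq. (5) govern local identifiability of dictionaries (Wu & Yu, 2018; Wang et al., 2020).

**Contributions.**

- We prove that absence of false local minima is equivalent to redundancy of the acyclicity constraint. Up to ties, both are equivalent to recovery under every rescaling of the nodes.
- We compute the critical edge weights and show that few root causes and a nonsmooth loss are both necessary.
- We find the sharp sample threshold. To our knowledge, this is the first finite-sample result that excludes all false stationary points of a continuous DAG learning objective.
- We remove the restrictions on weights and degrees by reweighting the loss, and prove stability under noise.

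## 2 MOTIVATION

Let $\mathbf A=(a_{jk})$ be the weighted adjacency matrix of a DAG on $d\ge2$ nodes. For the analysis we number the nodes so that $\mathbf A$ is strictly upper triangular. The learner does not know this order. Columns of $\mathbf A,\mathbf W,\mathbf C,\mathbf X$ are written $\mathbf a_j,\mathbf w_j,\mathbf c_j,\mathbf x_j$.

**Few root causes.** The data $\mathbf X\in\mathbb R^{n\times d}$ are
$$\mathbf X=\mathbf C\mathbf T,\qquad \mathbf T=(\mathbf I-\mathbf A)^{-1}.\tag{1}$$
In the random model the entries of $\mathbf C$ are independent. Each is $0$ with probability $1-p$, and otherwise a copy of a fixed random variable $U$ with $0<|U|\le1$. We put $\mu=\mathbb E|U|$. Anonymous (n.d.) takes $U$ uniform on $[0,1]$. Noise is added in Theorem 3.7.

**Scores.** Candidate matrices $\mathbf W$ always have zero diagonal, so $\mathbf w_j\in H_j=\{\mathbf v\in\mathbb R^d:v_j=0\}$. A *score* is a sum $F(\mathbf W)=\sum_jf_j(\mathbf w_j)$, where each $f_j:H_j\to\mathbb R$ is convex and attains its minimum on every coordinate subspace. The learning problem is
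$$\min_{\mathbf W}F(\mathbf W)\quad\text{s.t.}\quad h(\mathbf W)=\operatorname{tr}e^{\mathbf W\odot\mathbf W}-d=0,\tag{2}$$
where the constraint says that $\mathbf W$ is acyclic. The *MÖBIUS score* is
$$f_j(\mathbf v)=\tfrac1{2n}\|\mathbf x_j-\mathbf X\mathbf v\|_1+\lambda\|\mathbf v\|_1.$$
We call a score *benign* if $\mathbf A$ is the only local minimizer of (2).

**Residuals in terms of root causes.** Fix $j$ and $\mathbf v\in H_j$. Put $\mathbf u=\mathbf a_j-\mathbf v$ and $\mathbf m=\mathbf T\mathbf u$, and let $\mathbf z$ be $\mathbf m$ with its $j$th entry set to zero. Since $\mathbf u=(\mathbf I-\mathbf A)\mathbf m$, the condition $u_j=0$ reads $m_j=(\mathbf A\mathbf z)_j$. Thus $\mathbf v\mapsto\mathbf z$ is an affine bijection of $H_j$ that sends $\mathbf a_j$ to $\mathbf 0$, and
$$\mathbf x_j-\mathbf X\mathbf v=\big(1+(\mathbf A\mathbf z)_j\big)\mathbf c_j+\mathbf C\mathbf z.\tag{3}$$
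So whether the regression finds the edges *into* $j$ depends, for $\lambda=0$, only on $\mathbf C$ and the edges *out of* $j$.

**Example.** Suppose each sample has a single root cause and $\lambda=0$. Write $S_k=\|\mathbf c_k\|_1$. The $L^1$-norm of (3) is then $|1+(\mathbf A\mathbf z)_j|S_j+\sum_{k\ne j}S_k|z_k|$. Hence $\mathbf A$ is the unique unconstrained minimizer if and only if
$$|a_{jk}|\,S_j<S_k\quad\text{for all }j\ne k.\tag{4}$$
Using a child $k$ to predict $j$ cancels root causes of $j$ at rate $|a_{jk}|S_j$ and imports those of $k$ at rate $S_k$. Under least squares the imported cost is of second order, so using the child always pays.

## 3 OUR RESULTS

All proofs are in the appendix.

**Local minima and redundancy.** The first result is deterministic. A point is *stationary* if all one-sided directional derivatives there are nonnegative.

**Theorem 3.1.** *For any score the following are equivalent.*

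*(a) The score is benign.*

*(b) $\mathbf A$ is the unique minimizer of $F$ without the acyclicity constraint.*

*(c) For every $\rho\ge0$, $\mathbf A$ is the only stationary point of $F+\rho h$.*

*Moreover, $\mathbf A$ is an unconstrained minimizer of $F$ if and only if it minimizes $\sum_js_jf_j$ over DAGs for all $s_1,\dots,s_d>0$.*

For MÖBIUS with $\lambda=0$, changing the unit of node $j$ amounts to multiplying $f_j$ by a constant. Up to ties, false local minima and the sensitivity to scale reported by Reisach et al. (2021) therefore occur together. When the score is benign, (2) reduces to $d$ linear programs.

**The critical weight.** Let $C=(C_1,\dots,C_d)$ be a random row of $\mathbf C$, and let $X=C\mathbf T$. A *loss* is a convex function $\ell:\mathbb R\to\mathbb R$ whose only minimizer is $0$. Its *population score* is $f_j(\mathbf v)=\mathbb E\,\ell(X_j-X\mathbf v)$. For $0<p<1$ define
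$$\kappa(\mathbf A)=\max_j\ \max_{\mathbf 0\ne\mathbf z\in H_j}\frac{\big|p\mu(\mathbf A\mathbf z)_j+\mathbb E[\operatorname{sgn}C_1]\,\mathbb E[C\mathbf z]\big|}{(1-p)\,\mathbb E|C\mathbf z|}.\tag{5}$$

**Theorem 3.2.** *The population score of $\ell=|\cdot|$ is benign if $\kappa(\mathbf A)<1$ and is not benign if $\kappa(\mathbf A)>1$. Let $\alpha=\max|a_{jk}|$ and let $\Delta\ge1$ bound the out-degrees.*

*(a) If $p(\Delta+1)\le1$, then*
$$\frac{\alpha-p}{1-p}\le\kappa(\mathbf A)\le\frac{\alpha}{(1-p)^\Delta}+\frac p{1-p}.$$

*(b) If $U$ is symmetric, then $\kappa(\mathbf A)\le\alpha/\alpha^*$, where*
$$\alpha^*=(1-p)\,\frac{\mathbb E|C_1+\dots+C_\Delta|}{\Delta\,\mathbb E|C_1|}.$$
*Equality holds if some node has $\Delta$ outgoing edges of modulus $\alpha$.*

Thus the critical weight tends to 1 as $p\Delta\to0$, for every law of $U$. The next theorem shows how far other losses can go.

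**Theorem 3.3.** *Let $U$ have no atoms, $0<p\le1$ and $\mathbf A\ne\mathbf 0$.*

*(a) If a loss $\ell$ has a benign population score, then $p<1$ and $\ell$ is not differentiable at $0$.*

*(b) If $\mathbb EU=0$ and some loss has a benign population score, then $\kappa(\mathbf A)\le1$.*

*(c) If $U>0$ and $p<1$, then some loss has a benign population score if and only if all weights exceed $-1$.*

By (b), no loss improves on the $L^1$ threshold for centered root causes. The loss in (c) is a tilted absolute value.

**The sample threshold.** For $0<\alpha<1$ let
$$J(\alpha)=\sup_{s\ge0}\Big(2-\mathbb Ee^{s\alpha|U|}-\mathbb Ee^{-s|U|}\Big)\in(0,1].\tag{6}$$
For $|U|=1$ this equals $2-(1+\alpha)\alpha^{-\alpha/(1+\alpha)}$. We let $d\to\infty$ and $p\to0$, and write w.h.p. for "with probability tending to 1". We consider two regimes, with constants $r,\Delta,K$.

- **(I)** $\lambda=0$, $pd\le r$, and the maximal out-degree is $o(\log d)$. In-degrees, depth and total effects are unrestricted.
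- **(II)** $\lambda=\lambda_0p$, all in- and out-degrees are at most $\Delta$, and the columns of $\mathbf T$ have $L^1$-norm at most $K$. Here $p$ may tend to $0$ arbitrarily slowly.

**Theorem 3.4.** *Fix $\alpha\in(0,1)$ and $c>0$, and let all weights lie in $[-1,1]$. Assume (I), or (II) with a constant $\lambda_0>0$ that is small enough in terms of $U,\alpha,c,\Delta$.*

*(a) Let $cJ(\alpha)>1$ and $np\ge c\log d$. If all weights have modulus at most $\alpha$, then w.h.p. the MÖBIUS score is benign.*

*(b) Let $cJ(\alpha)<1$, $np\le c\log d$ and $np\to\infty$. If there are $d^{1-o(1)}$ vertex-disjoint edges with weights of modulus at least $\alpha$, then w.h.p. the MÖBIUS score is not benign.*

About $\log d/p$ samples are needed just for every node to be a root cause once. The threshold exceeds this by the factor $1/J(\alpha)$. In regime (II) it can lie far below $d$: for $p=1/\log d$ it has order $\log^2d$.

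**Beyond the critical weight.** A single heavy edge can affect the whole graph.

**Proposition 3.5.** *In the Example, let all $S_k$ be equal and positive, and let the DAG be the chain $1\to\dots\to d$ with $\frac12\le|a_{k,k+1}|<1$ for $k\ge2$. If $|a_{12}|<1$, the score is benign. If $|a_{12}|>1$, then (2) has a strict local minimizer whose graph is the fully reversed chain.*

The losses in Theorem 3.3 see only the residual. A loss that also sees the data can handle every DAG. In the spirit of reweighted $L^1$ minimization (Candès et al., 2008), let
$$f_j^\tau(\mathbf v)=\sum_{i=1}^n\big(1+\tau\mathbf 1\{x_{ij}=0\}\big)\,\big|(\mathbf x_j-\mathbf X\mathbf v)_i\big|.\tag{7}$$

**Theorem 3.6.** *Let $U$ have no atoms and $pd\le r$. There is a constant $c_0=c_0(U,r)$ such that, for any sequence of weighted DAGs, the score (7) is w.h.p. benign whenever $np\ge c_0\log d$ and $\tau\ge c_0\max|a_{jk}|$.*

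**Handling noise.** A benign MÖBIUS score is piecewise linear with a unique unconstrained minimizer. So for some $\gamma>0$,
$$f_j(\mathbf v)-f_j(\mathbf a_j)\ge\gamma\|\mathbf v-\mathbf a_j\|_1\quad\text{for all }j\text{ and }\mathbf v\in H_j.\tag{8}$$
Let $\widetilde F$ be the MÖBIUS score of $\mathbf X+\mathbf N$. The matrix $\mathbf N$ is arbitrary, so it covers noise in both the root causes and the measurements.

**Theorem 3.7.** *Assume (8), and let each column of $\mathbf N$ have $L^1$-norm at most $2n\sigma$, with $\sigma\le\gamma/4$. Put $R=1+3\max_jf_j(\mathbf 0)/\gamma$ and $\delta=8\sigma R/\gamma$. If $\rho\ge0$ and $4\rho Re^{R^2}\delta^2\le\gamma$, then every stationary point of $\widetilde F+\rho h$ satisfies $\max_j\|\mathbf w_j-\mathbf a_j\|_1\le\delta$.*

The error does not accumulate along the DAG. In regime (II) of Theorem 3.4(a), w.h.p. one can take $\gamma=\lambda/2$, and $R$ is bounded independently of $d$.

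**Handling interventions.** MÖBIUS masks the prediction of node $j$ in samples that intervene on $j$. In the Example, suppose some of the single root causes are known interventions, and split $S_k=S_k^{\rm obs}+S_k^{\rm int}$ accordingly. The masked terms of $f_j$ are constant, so (4) becomes
$$|a_{jk}|\,S_j^{\rm obs}<S_k^{\rm obs}+S_k^{\rm int}\quad\text{for all }j\ne k.$$
In this setting, adding interventional samples never destroys a benign landscape. Adding enough of them at the heads of the violating pairs always creates one.

## 4 RELATION TO THE REPORTED EXPERIMENTS

We ran no experiments. Anonymous (n.d., Table 1) reports exact recovery for weights of modulus in $(0.4,0.8)$ and errors for moduli in $(0.5,2)$. The latter range crosses the critical weight.

Our results do not fully explain the former success. For $U>0$, taking $\mathbf z=\mathbf e_k$ in (5) gives $\kappa\ge|a_{jk}+p|/(1-p)$. At their default $p=0.3$, any weight above $0.4$ therefore creates a false local minimum of the noiseless population score. Their runs succeed regardless, so a benign landscape is not necessary for success. The tilted loss of Theorem 3.3(c) removes these minima.

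For uniform $U$ we have $J(0.8)\approx0.009$. In the regimes of Theorem 3.4, weights of modulus $0.8$ thus require about $110\log d/p$ samples for a benign landscape.

## 5 CONCLUSION

For convex scores that split over the nodes, either the acyclicity constraint is redundant or there is a false local minimum. Few root causes, combined with a nonsmooth loss, make the first case possible. We located the transition in the edge weights and, for rare root causes, in the number of samples. We did not decide the boundary case $\kappa=1$ or the sharp sample threshold for constant $p$.

## REFERENCES

Anonymous. Learning gene regulatory networks under few root causes assumption. Manuscript under double-blind review, n.d.

R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton Conference*, 2008.

E. Candès, M. Wakin, and S. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.*, 14, 2008.

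A. Chaudhuri, A. Bhattacharya, and Y. Ni. MARCEDES: Score-based causal discovery under non-Gaussianity with continuous optimization. arXiv:2609.30643, 2026.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

C. Deng, K. Bello, B. Aragam, and P. Ravikumar. Global optimality in bivariate gradient-based DAG learning. arXiv:2306.17378, 2023.

J. Hu and K. Huang. Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. *NeurIPS*, 2023.

N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the lasso. *Ann. Statist.*, 34, 2006.

P. Misiakos and M. Püschel. SpinSVAR: Estimating structural vector autoregression assuming sparse input. *UAI*, 2025.

P. Misiakos, C. Wendler, and M. Püschel. Learning DAGs from data with few root causes. arXiv:2305.15936, 2023.

A. Reisach, C. Seiler, and S. Weichwald. Beware of the simulated DAG! Causal discovery benchmarks may be easy to game. *NeurIPS*, 2021.

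S. Rey, M. Navarro, S. Segarra, and G. Mateos. Exploiting non-negativity in DAG structure learning. arXiv:2605.19947, 2026.

D. Spielman, H. Wang, and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

Y. Wang, S. Wu, and B. Yu. Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning. *JMLR*, 21, 2020.

D. Wei, T. Gao, and Y. Yu. DAGs with no fears: A closer look at continuous optimization for learning Bayesian networks. *NeurIPS*, 2020.

S. Wu and B. Yu. Local identifiability of $\ell_1$-minimization dictionary learning: A sufficient and almost necessary condition. *JMLR*, 18, 2018.

X. Zheng, B. Aragam, P. Ravikumar, and E. Xing. DAGs with NO TEARS: Continuous optimization for structure learning. *NeurIPS*, 2018.

## A LOCAL MINIMA

The key observation is that correcting the first wrong column never increases $h$.

**Lemma A.1.** *Let $j$ be the first index with $\mathbf w_j\ne\mathbf a_j$. Let $\mathbf W(s)$ be $\mathbf W$ with column $j$ replaced by $(1-s)\mathbf w_j+s\mathbf a_j$. Then $h(\mathbf W(s))$ is nonincreasing on $[0,1]$.*

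*Proof.* The function $h$ is a sum over closed walks, with positive coefficients, of products of squared weights. In $\mathbf W(s)$, every edge into a node $i<j$ comes from a smaller node, so no closed walk visits such a node. Hence only entries with both indices at least $j$ matter. Those in column $j$ are multiplied by $1-s$, and the others are unchanged. □

*Proof of Theorem 3.1.* Assume (b). Then $\mathbf A$ is a global minimizer of (2) and of $F+\rho h$. For $\mathbf W\ne\mathbf A$, convexity gives, along the path of Lemma A.1,
$$F(\mathbf W(s))\le F(\mathbf W)-s\big(f_j(\mathbf w_j)-f_j(\mathbf a_j)\big),$$
and the bracket is positive. So $\mathbf W$ is not stationary for $F+\rho h$. If $\mathbf W$ is acyclic, the path stays acyclic, so $\mathbf W$ is not a local minimizer of (2). This proves (a) and (c). Taking $\rho=0$ shows that (c) implies (b).

Suppose (b) fails. Then some $f_j$ has a minimizer $\mathbf v\ne\mathbf a_j$. Start from the zero matrix and set column $j$ to $\mathbf v$. Visit the other nodes $k$ in any order, and set column $k$ to a minimizer of $f_k$ among vectors supported on the current non-descendants of $k$. The result $\mathbf W$ is acyclic and differs from $\mathbf A$.

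Any acyclic $\mathbf W'$ close enough to $\mathbf W$ contains all edges of $\mathbf W$. Its column $k$ is therefore supported on non-descendants of $k$ in $\mathbf W$. Edges were only ever added, so these nodes were also non-descendants when $k$ was visited. Thus $f_k(\mathbf w_k')\ge f_k(\mathbf w_k)$ for all $k$. So $\mathbf W$ is a local minimizer and (a) fails.

For the last claim, an unconstrained minimizer minimizes each $f_j$ and hence each weighted sum. Conversely, suppose $f_j(\mathbf v)<f_j(\mathbf a_j)$. The matrix with column $j$ equal to $\mathbf v$ and all other columns zero is acyclic, and it beats $\mathbf A$ once $s_j$ is large. □

*Proof of Proposition 3.5.* The first claim follows from (4) and Theorem 3.1. For the second, scale so that $S_k=1$. Acyclic matrices near a reversed chain with nonzero weights are lower triangular. It therefore suffices to show that $\mathbf x_{k+1}/a_{k,k+1}$ is the unique best predictor of $\mathbf x_k$ from $\mathbf x_{k+1},\dots,\mathbf x_d$.

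Apply (3) to the chain $k\to\dots\to d$, with $\mathbf x_k$ as the root cause of its first node. The residual has norm
$$|1+a_{k,k+1}z_{k+1}|\,\|\mathbf x_k\|_1+\sum_{l>k}|z_l|.$$
If $|a_{k,k+1}|\,\|\mathbf x_k\|_1>1$, the unique minimizer is $\mathbf z=-\mathbf e_{k+1}/a_{k,k+1}$, which is the claimed predictor. This inequality holds for $k=1$. If it holds for $k$, then $\|\mathbf x_{k+1}\|_1=1+|a_{k,k+1}|\,\|\mathbf x_k\|_1>2$, so it holds for $k+1$. □

## B THE CRITICAL WEIGHT

The map $\mathbf m\mapsto\mathbb E|C\mathbf m|$ is a norm, and every loss grows at least linearly. So population scores have bounded sublevel sets, and Theorem 3.1 applies. Let $D_j(\mathbf z)$ be the one-sided derivative of $f_j$ at the truth in direction $\mathbf z$, in the coordinates (3). Since $C$ is bounded, we may differentiate under the expectation.

*Proof of Theorem 3.2.* As $C_j$ and $C\mathbf z$ are independent,
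$$D_j(\mathbf z)=p\mu(\mathbf A\mathbf z)_j+\mathbb E[\operatorname{sgn}C_1]\,\mathbb E[C\mathbf z]+(1-p)\,\mathbb E|C\mathbf z|.$$
If $\kappa<1$, this is positive for all $j$ and $\mathbf z\ne\mathbf 0$. If $\kappa>1$, it is negative for some $j$ and $\mathbf z$. Theorem 3.1 gives the first claim.

(a) We have $|\mathbb E[\operatorname{sgn}C_1]\,\mathbb E[C\mathbf z]|\le p\,\mathbb E|C\mathbf z|$. Taking $\mathbf z=\mathbf e_k$ for a heaviest edge $(j,k)$ gives the lower bound.

For the upper bound, let $j$ have $q$ children, where we may assume $1\le q\le\Delta$. Call $k$ active if $C_k\ne0$, and define
$$g=\begin{cases}a_{jk}\operatorname{sgn}C_k&\text{if $k$ is the only active child,}\\ -\dfrac{\mathbb E[\operatorname{sgn}C_1]}{1-p}\sum_ka_{jk}&\text{if no child is active,}\\ 0&\text{otherwise.}\end{cases}$$
Then $\mathbb Eg=0$, and $|g|\le\alpha$ because $p\Delta\le1-p$. Also $\mathbb E[gC_k]=p\mu(1-p)^{q-1}a_{jk}$ for every $k\ne j$. Hence
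$$p\mu|(\mathbf A\mathbf z)_j|\le\alpha(1-p)^{1-\Delta}\,\mathbb E|C\mathbf z|,$$
and the bound follows.

(b) Now $\mathbb E[C\mathbf z]=0$. Let $\mathbf z'$ be the restriction of $\mathbf z$ to the children of $j$. Jensen's inequality gives $\mathbb E|C\mathbf z|\ge\mathbb E|C\mathbf z'|$. Pad $\mathbf z'$ with zeros to $\Delta$ entries. The right side is convex and invariant under sign changes and permutations of these entries. Averaging over permutations yields
$$\mathbb E|C\mathbf z|\ge\|\mathbf z'\|_1\,\mathbb E|C_1+\dots+C_\Delta|/\Delta.$$
Since $|(\mathbf A\mathbf z)_j|\le\alpha\|\mathbf z'\|_1$, we get $\kappa\le\alpha/\alpha^*$. In the stated case, $z_k=\operatorname{sgn}a_{jk}$ gives equality. □

*Proof of Theorem 3.3.* A loss is differentiable outside a countable set, hence almost surely at $U$. Put $\nu=p\,\mathbb E[U\ell'(U)]>0$.

(a) Suppose $p=1$ or $\ell$ is differentiable at $0$. Then $D_j$ is linear:
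$$D_j(\mathbf z)=\sum_{k\ne j}(\nu a_{jk}+b)z_k,\qquad b=\mathbb E[\ell'(C_1)]\,\mathbb EC_1.$$
For a benign score all these coefficients vanish. Row $d$ of $\mathbf A$ is zero, so $b=0$. Then $\mathbf A=\mathbf 0$, a contradiction.

(b) Write the derivative of $\ell$ at $0$ in direction $y$ as $s|y|+s'y$. By (a), $s>0$ and $p<1$. Convexity gives $y\ell'(y)\ge s|y|+s'y$, so $\nu\ge sp\mu$. Since $\mathbb E[C\mathbf z]=0$,
$$D_j(\mathbf z)=\nu(\mathbf A\mathbf z)_j+(1-p)s\,\mathbb E|C\mathbf z|.$$
Nonnegativity at $\pm\mathbf z$ gives $\kappa\le1$.

(c) If $a_{jk}\le-1$, then $\mathbf z=\mathbf e_k/|a_{jk}|$ gives the residual $C_k/|a_{jk}|$. Its expected loss is at most $\mathbb E\ell(C_j)$, so no loss is benign.

Otherwise take $\ell(y)=y+\tau y_-$, where $y_-=\max(-y,0)$ and $\tau(1-p)^{d-1}>1+\max|a_{jk}|$. In the term $\tau y_-$, keep only the events in which exactly one node is active and that node is not $j$. This gives
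$$f_j(\mathbf v)-f_j(\mathbf a_j)\ge p\mu\sum_{k\ne j}\Big[(1+a_{jk})z_k+\tau(1-p)^{d-1}(z_k)_-\Big].$$
Each bracket is positive unless $z_k=0$. □

## C THE SAMPLE THRESHOLD

Put $t=np$ and $S_k=\|\mathbf c_k\|_1$. Let $\theta$ be the largest number of rows in which two distinct columns of $\mathbf C$ are both nonzero. We show that criterion (4) stays valid up to errors $o(t)$. We use the standard bound
$$\mathbb P\big(\mathrm{Bin}(n,q)\ge y\big)\le(enq/y)^y\qquad(y>0).\tag{9}$$

**Lemma C.1.** *Let the set $B$ contain $j$ and its children. For $\mathbf z\in H_j$, let $\mathbf y$ be $\mathbf z$ with the entries in $B$ set to zero. Then the residual (3) satisfies*
$$\|\mathbf x_j-\mathbf X\mathbf v\|_1-S_j\ge\sum_{k\in B\setminus\{j\}}\big(S_k-|a_{jk}|S_j\big)|z_k|+\|\mathbf C\mathbf y\|_1-2|B|\theta\|\mathbf z\|_1.$$

*Proof.* For any two vectors,
$$\|\mathbf b+\mathbf b'\|_1\ge\|\mathbf b\|_1+\|\mathbf b'\|_1-2\sum_{i:\,b_i\ne0}|b_i'|.$$
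Use this to split off from (3) the columns in $B$ one at a time, starting with $j$. Entries of $\mathbf C$ have modulus at most 1, so each step loses at most $2\theta\|\mathbf z\|_1$. Finally, $|1+(\mathbf A\mathbf z)_j|\ge1-\sum_k|a_{jk}||z_k|$. □

**Lemma C.2.** *Let $t\ge\log d$ and $p\to0$. W.h.p. $\max_kS_k\le6t$ and $\theta=o(t)$. If $pd\le r$, then w.h.p. $\theta\le3t/\log d$.*

*Proof.* By (9), $\mathbb P(S_k\ge6t)\le(e/6)^{6t}\le d^{-4}$. A given pair of columns shares at least $\xi t$ rows with probability at most $(ep/\xi)^{\xi t}$. For every fixed $\xi>0$ this is eventually below $d^{-3}$. For $\xi=3/\log d$ and $p\le r/d$, it is at most $d^{-3+o(1)}$. Take union bounds. □

**Lemma C.3.** *Under the assumptions of Theorem 3.4(a), there is $\eta=\eta(U,\alpha,c)>0$ such that w.h.p. $S_k-|a_{jk}|S_j\ge\eta t$ for all $j\ne k$.*

*Proof.* Let $\psi(s)=\mathbb Ee^{s\alpha|U|}+\mathbb Ee^{-s|U|}-2$. Independence and $1+x\le e^x$ give $\mathbb Ee^{s(\alpha S_j-S_k)}\le e^{t\psi(s)}$. Since $cJ(\alpha)>1$, there are $s,\eta,\epsilon>0$ with $c(-\psi(s)-s\eta)\ge1+\epsilon$. By Markov's inequality,
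$$\mathbb P(S_k-\alpha S_j<\eta t)\le d^{-1-\epsilon}.$$
The same bound follows for $\mathbb P(S_k<\eta t)$, which handles the pairs with $a_{jk}=0$. Take a union bound over the $d$ nodes and the $o(d\log d)$ edges. □

The next lemma resembles the $L^1$ isometry property of expander matrices (Berinde et al., 2008). We need it for all vectors, as soon as $n$ exceeds $\log d/p$ by a constant factor.

**Lemma C.4.** *Let $pd\le r$ and $t\ge c\log d$ with $c>1$. There is a constant $\eta'>0$ such that w.h.p. $\|\mathbf C\mathbf y\|_1\ge\eta't\|\mathbf y\|_1$ for all $\mathbf y\in\mathbb R^d$.*

*Proof.* Choose $\zeta>0$ small and $s$ large so that $c(1-\zeta)(1-\mathbb Ee^{-s|U|})>1$. Split the rows into the first $\lceil\zeta n\rceil$ and the rest.

*First part.* Let $S_k'$ be the sum of $|c_{ik}|$ over the rows of this part whose only nonzero entry is in column $k$. A row has this form with probability $p(1-p)^{d-1}\ge pe^{-2r}$. With $c_1=\frac12\zeta e^{-2r}(1-\mathbb Ee^{-|U|})$ we get $\mathbb Ee^{-S_k'}\le e^{-2c_1t}$, and hence
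$$\mathbb P(S_k'<c_1t)\le e^{-c_1t}.\tag{10}$$
Let $Z=\{k:S_k'<c_1t\}$. By Markov's inequality, w.h.p. $p|Z|\le rd^{-c_1/2}$. The first part contributes at least $c_1t\sum_{k\notin Z}|y_k|$ to $\|\mathbf C\mathbf y\|_1$.

*Second part.* These rows are independent of $Z$. Let $S_k''$ be the $L^1$-norm of column $k$ on them. Then
$$\mathbb P(S_k''<c_2t)\le\exp\Big(sc_2t-(1-\zeta-o(1))(1-\mathbb Ee^{-s|U|})\,t\Big)=o(1/d)$$
for a small constant $c_2>0$. So w.h.p. all $S_k''\ge c_2t$.

Let $N_l$ count the rows of this part that are nonzero in column $l$ and in some column of $Z\setminus\{l\}$. Given $Z$, it is binomial with success probability at most $p^2|Z|$. By (9), $\mathbb P(N_l\ge\xi t\mid Z)\le(ep|Z|/\xi)^{\xi t}$ for fixed $\xi>0$. So w.h.p. $\max_lN_l=o(t)$.

For each row $i$ of this part with a nonzero entry in $Z$, choose one such column $k(i)$. Then
$$|(\mathbf C\mathbf y)_i|\ge\sum_{k\in Z}|c_{ik}y_k|-2\sum_{l\ne k(i)}|c_{il}y_l|.$$
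Summing, the second part contributes at least $c_2t\sum_{k\in Z}|y_k|-2\sum_lN_l|y_l|$. Adding the two parts proves the lemma with $\eta'=\min(c_1,c_2)/2$. □

*Proof of Theorem 3.4(a).* We verify Theorem 3.1(b), working on the events of the lemmas.

In regime (I), let $B$ consist of $j$ and its children. Then $|B|\theta=o(t)$ by Lemma C.2. Lemma C.4 applies because $c>1/J(\alpha)\ge1$. Lemmas C.1, C.3 and C.4 give, for all $j$ and $\mathbf v$,
$$2n\big(f_j(\mathbf v)-f_j(\mathbf a_j)\big)\ge\big(\min(\eta,\eta')-o(1)\big)\,t\,\|\mathbf z\|_1.$$

In regime (II), let $P$ be the set of parents of $j$. Let $B$ consist of $P\cup\{j\}$ and all children of these nodes. Then $|B|$ is bounded, so again $|B|\theta=o(t)$. For $i\in P$, the entry $u_i=m_i-(\mathbf A\mathbf m)_i$ depends only on the restriction $\mathbf m_B$. Also $|m_j|\le\|\mathbf z_B\|_1$. Therefore
$$\|\mathbf u_P\|_1\le(1+\Delta)\|\mathbf m_B\|_1\le2(1+\Delta)\|\mathbf z_B\|_1.$$
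Moreover $\|\mathbf v\|_1-\|\mathbf a_j\|_1\ge\|\mathbf u\|_1-2\|\mathbf u_P\|_1$ and $\|\mathbf z\|_1\le K\|\mathbf u\|_1$. Since $2n\lambda=2\lambda_0t$, Lemmas C.1 and C.3 yield
$$2n\big(f_j(\mathbf v)-f_j(\mathbf a_j)\big)\ge\big(\eta-8(1+\Delta)\lambda_0\big)t\,\|\mathbf z_B\|_1+\big(2\lambda_0-o(1)\big)t\,\|\mathbf u\|_1.$$
If $8(1+\Delta)\lambda_0\le\eta$, this gives (8) with $\gamma=\lambda/2$. □

**Remark C.5.** In regime (II), Lemma C.2 also gives $f_j(\mathbf 0)\le3Kp$. So $R\le1+18K/\lambda_0$ in Theorem 3.7.

*Proof of Theorem 3.4(b).* We use the Gärtner–Ellis lower bound (Dembo & Zeitouni, 1998, Theorem 2.3.6). Suppose $t\to\infty$ and $t^{-1}\log\mathbb Ee^{sY}\to\psi(s)$ for all real $s$, with $\psi$ finite and differentiable. Then
$$\liminf t^{-1}\log\mathbb P(Y/t\in G)\ge-\inf_G\psi^*$$
for every open set $G$, where $\psi^*$ is the Legendre transform.

As $p\to0$, this applies to $Y=\alpha S_j-S_k$ with the function $\psi$ of Lemma C.3. Since $\psi$ grows superlinearly in both directions, $\psi^*$ is finite and continuous. Since $\psi'(0)<0$, we have $\psi^*(0)=J(\alpha)$. Choose $\eta>0$ with $c\,\psi^*(2\eta)<1$. Then $\mathbb P(Y>\eta t)\ge d^{-1+\epsilon}$ for some $\epsilon>0$ and all large $d$.

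These events are independent for vertex-disjoint edges. So w.h.p. some edge satisfies $|a_{jk}|S_j-S_k>\eta t$. For this edge take $\mathbf z=-\operatorname{sgn}(a_{jk})\mathbf e_k$. The residual (3) has norm at most
$$(1-|a_{jk}|)S_j+S_k<S_j-\eta t.$$
This settles regime (I). In regime (II), $\|\mathbf u\|_1\le2(1+\Delta)$, so the regularizer adds at most $4(1+\Delta)\lambda_0t$ to $2nf_j$. For small $\lambda_0$, $\mathbf a_j$ again fails to minimize $f_j$. Theorem 3.1 completes the proof. □

*Proof of Theorem 3.6.* Define $S_k'$ and $c_1$ as in Lemma C.4, but using all rows ($\zeta=1$), and put $c_0=6/c_1$. By (10) and Lemma C.2, w.h.p. $\theta=o(t)$, and $S_k'\ge c_1t$ and $S_k\le6t$ for all $k$.

Since $U$ has no atoms, almost surely $c_{ij}\ne0$ implies $x_{ij}\ne0$. Hence $f_j^\tau(\mathbf a_j)=S_j$. For general $\mathbf v$, the rows with $c_{ij}\ne0$ contribute at least $|1+(\mathbf A\mathbf z)_j|S_j-\theta\|\mathbf z\|_1$. The rows whose only root cause is $k\ne j$ contribute at least $S_k'|z_k|$. If $k>j$, these rows have $x_{ij}=0$ and carry the factor $1+\tau$. Altogether,
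$$f_j^\tau(\mathbf v)-f_j^\tau(\mathbf a_j)\ge(c_1t-\theta)\|\mathbf z\|_1+t\sum_{k>j}\big(\tau c_1-6|a_{jk}|\big)|z_k|.$$
This is positive for $\mathbf z\ne\mathbf 0$, and Theorem 3.1 applies. □

## D NOISE

*Proof of Theorem 3.7.* The noisy column scores satisfy $|\tilde f_j(\mathbf v)-f_j(\mathbf v)|\le\sigma(1+\|\mathbf v\|_1)$. By (8), $\gamma\|\mathbf a_j\|_1\le f_j(\mathbf 0)$, so $1+\|\mathbf a_j\|_1\le R$. Let $\mathbf W$ be stationary.

We first bound all columns. Shrinking $\mathbf w_k$ toward $\mathbf 0$ does not increase $h$. Stationarity and convexity therefore give $\tilde f_k(\mathbf w_k)\le\tilde f_k(\mathbf 0)$. With (8),
$$\gamma\|\mathbf w_k\|_1\le\gamma\|\mathbf a_k\|_1+f_k(\mathbf w_k)\le2f_k(\mathbf 0)+\sigma(2+\|\mathbf w_k\|_1).$$
Since $\sigma\le\gamma/4$, it follows that $\|\mathbf w_k\|_1\le R$. So $\mathbf Q=\mathbf W\odot\mathbf W$ has column sums at most $R^2$.

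Now use induction on $j$, assuming $\|\mathbf w_k-\mathbf a_k\|_1\le\delta$ for all $k<j$. For such $k$ we have $\sum_{l\ge j}q_{lk}\le\delta^2$. A walk of length $m$ from $j$ to a node $i<j$ must at some step enter $\{1,\dots,j-1\}$ from outside. Summing over the position of that step, and over walks backward from $i$, gives $(\mathbf Q^m)_{ji}\le m\delta^2R^{2(m-1)}$. Hence
$$(e^{\mathbf Q})_{ji}\le\delta^2e^{R^2}\qquad(i<j).$$

Put $\mathbf u=\mathbf a_j-\mathbf w_j$. We have $\partial h/\partial w_{ij}=2w_{ij}(e^{\mathbf Q})_{ji}$ and $w_{ij}u_i\le|a_{ij}||u_i|$, where $a_{ij}=0$ for $i\ge j$. Stationarity in direction $\mathbf u$ and convexity give
$$\tilde f_j(\mathbf w_j)-\tilde f_j(\mathbf a_j)\le2\rho\sum_iw_{ij}u_i(e^{\mathbf Q})_{ji}\le2\rho R\delta^2e^{R^2}\|\mathbf u\|_1\le\frac\gamma2\|\mathbf u\|_1.$$
By (8), the left side is at least $(\gamma-\sigma)\|\mathbf u\|_1-2\sigma R$. Therefore $\|\mathbf u\|_1\le8\sigma R/\gamma=\delta$, which completes the induction. □
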